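\documentclass[twoside]{article}
\usepackage{fullpage}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\EWA}{EWA}
\def\bbE{\mathbb{E}}
\def\bbP{\mathbb{P}}
\def\bbZ{\mathbb{Z}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cH{\mathcal{H}}
\def\cU{\mathcal{U}}
\def\cX{\mathcal{X}}
\def\eps{\varepsilon}
\newcommand{\defeq}{\stackrel{\mathrm{def}}{=}}

\begin{document}
\title{The Label Savings of Active Learning\\ Are Bounded by Its Sampling Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we ask how many labels an active learner can save without biasing its sample. Say that a learner has sampling bias $\kappa$ if, in expectation, it queries no point more than $\kappa$ times as often as random sampling would. Its queries may be adaptive and arbitrarily dependent. We show that if such a learner reaches error $\eps$ with $B$ labels, then a passive learner that knows the unlabeled distribution reaches error $O(\eps)$ with $O(\kappa B\log(1/\eps))$ labels. The passive learner is an exponentially weighted average forecaster that uses the active learner as a black box, and the guarantee holds for each target separately. For proper agnostic learning, with any bounded loss, any hypothesis space and any convex family of label distributions, the same number of labels turns excess risk $\eps$ into passive excess risk $O(\eps\log(1/\eps))$. Neither bound involves a dimension. Matching lower bounds determine both trade-offs up to constant factors.
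\end{abstract}

\section{Introduction}
A learner for binary classification sees labeled examples from an unknown distribution and must predict the labels of new points. When labels are expensive and unlabeled points are cheap, an active learning (AL) algorithm chooses which labels to buy. It may synthesize its queries, select them from a stream, or select them from a pool. In all three models it can need exponentially fewer labels than a passive learner. The known price is sampling bias: the labeled points stop resembling the population, so averages over them no longer estimate the risk \citep{dasgupta2008,farquhar2021}.

\citet{ganti2011} deal with this in the pool model by an algorithm called UPAL. It draws its queries from a non-uniform distribution on the pool, and then corrects the risk estimate with importance weights. This leaves open whether the distortion was needed in the first place. A pool allows a learner to coordinate its queries, and to adapt them to earlier labels, while the queries taken together still have the correct marginal distribution. Stratified and antithetic sampling are simple examples. For such a learner the unweighted empirical risk is already unbiased, for every hypothesis and every loss. Can it also enjoy the savings of AL? More generally, how much does a given amount of bias buy?

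Rejection sampling does not answer this, since each query may be completely determined by the previous ones. Indeed, for testing problems two marginally uniform queries can be worth a number of random examples that grows with the domain. We show that learning is different: the factor saved in labels is at most the sampling bias times a logarithm.

\subsection{Contributions.}
Let $A$ be any active learner with budget $B$ and sampling bias $\kappa$.
\begin{enumerate}
\item In section~\ref{sec:design} we turn $A$ into a passive learner that runs $A$ on synthetic labels and averages its outputs with exponential weights. With $O(\kappa B\alpha^{-2}\log(e+\frac{1}{\kappa\eps}))$ random examples, it has error at most $(1+\alpha)\eps$ on every target on which $A$ has error at most $\eps$ (theorem~\ref{thm:zeroone}). The best earlier bound that we know of at this generality is $O(B/\eps)$ examples for error $O(\eps)$, even when $\kappa=1$. Theorem~\ref{thm:square} gives a version for the squared loss.

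\item In section~\ref{sec:excess} we prove our main result, which concerns excess risk under agnostic noise. Suppose $A$ is proper and has excess risk $\eps$ on a convex family of label distributions, for instance the family of all of them. Then for every $r\ge1$ and $s\geq2$ there is a passive learner with about $rs\kappa B$ labels and excess risk at most $r\eps+s^{-r/2}$ (theorem~\ref{thm:main}).

\item In section~\ref{sec:sharp} we show that these bounds are sharp. For a learner that identifies the target exactly, the largest possible saving is that of the coupon collector problem, with the same exponent (theorem~\ref{thm:exact}). The sample size in theorem~\ref{thm:zeroone} is optimal jointly in $\kappa$, $\eps$ and $\alpha$ (theorem~\ref{thm:lowerone}). The factor $r$ in theorem~\ref{thm:main} is necessary even for learners with no bias at all (theorem~\ref{thm:lowertwo}).
\end{enumerate}

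\section{Algorithm Design}\label{sec:design}
Let $\cD$ be a distribution with full support on a finite set $\cX$. None of our bounds depends on $|\cX|$. Both active and passive learners know $\cD$, as they would with unlimited unlabeled data, so the comparison isolates the value of choosing the queries. A \emph{target} is a function $\eta:\cX\to[0,1]$. A query at $x$ returns an independent label $y\in\{-1,+1\}$ with $\bbP[y=+1]=\eta(x)$, and we write $\eta(y|x)$ for the probability of $y$. A \emph{random example} is a pair $z=(x,y)$ with $x\sim\cD$. A passive learner sees only i.i.d.\ random examples. For a loss $\ell$, the risk of $h$ is $L_\eta(h)\defeq\bbE\,\ell(h,z)$.

An active learner $A$ with budget $B$ is a randomized algorithm that makes at most $B$ adaptive queries, whatever answers it receives, and returns a hypothesis $h_A$. We write $A(\eta)$ for the law of $h_A$ under $\eta$, and $R_A(\eta)\defeq\bbE L_\eta(h_A)$. Pool based and stream based learners are included, by treating their unlabeled sample as internal randomness. Reusing a stored label, as UPAL does, is not a query. A fixed pool with fixed labels is the case where $\cX$ is the pool and $\eta$ takes values in $\{0,1\}$. For $\kappa\ge1$ define
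\begin{equation*}
q_\eta(x)\defeq\frac1B\,\bbE_\eta[\text{number of queries at }x],\qquad
\tau_\kappa(\eta)\defeq\sum_{x\in\cX}\big(q_\eta(x)-\kappa\cD(x)\big)_+ .
\end{equation*}
We say that $A$ has \emph{sampling bias at most $\kappa$} at $\eta$ if $q_\eta\le\kappa\cD$, that is, if $\tau_\kappa(\eta)=0$. In general $\tau_\kappa(\eta)$ is the fraction of the budget spent above this level. If $A$ always spends its budget, $\tau_1(\eta)$ is the total variation distance between $q_\eta$ and $\cD$. Sampling bias is tied to importance weighting as follows.

\begin{proposition}\label{prop:weights}
Suppose $A$ gives its queries $x_t$ weights $w_t$ such that $\bbE_\eta\sum_tw_tg(x_t)=\bbE_{\cD}\,g$ for every function $g$. If all weights are at least $1/(\kappa B)$, then $A$ has sampling bias at most $\kappa$ at $\eta$.
\end{proposition}
\begin{proof}
Take $g$ to be the indicator of $x$. Then $\cD(x)\geq Bq_\eta(x)/(\kappa B)$.
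\end{proof}

A passive learner cannot ask the questions that $A$ would ask. It can, however, answer them itself from an estimate $f$ of $\eta$, and so sample from $A(f)$ without buying any label. The next lemma says that when the bias is small, $f$ only needs to be accurate on average under $\cD$. Here $\kl(p,p')$ is the divergence between Bernoulli distributions. The standard facts F1--F5 that we use are listed in the appendix.

\begin{lemma}\label{lem:kl}
For all targets $\eta,f$ and every $g:\cX\to[0,G]$,
\begin{align}
\KL\big(A(\eta)\,\|\,A(f)\big)&\le B\sum_xq_\eta(x)\kl(\eta(x),f(x)),\label{eq:chain}\\
\sum_xq_\eta(x)g(x)&\le\kappa\,\bbE_\cD\, g+G\,\tau_\kappa(\eta).\label{eq:dom}
\end{align}
In particular $\KL(A(\eta)\|A(1/2))\le B\ln2$.
\end{lemma}
\begin{proof}
Fix the random seed of $A$. Each query $x_t$ is then a function of the earlier labels. By the chain rule, the divergence between the two laws of the label sequence is $\bbE_\eta\sum_t\kl(\eta(x_t),f(x_t))$. Averaging over the seed and using data processing gives \eqref{eq:chain}. For \eqref{eq:dom} use $q_\eta\le\kappa\cD+(q_\eta-\kappa\cD)_+$. The last claim follows from F1.
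\end{proof}

We use $A(f)$ as the prior of an exponentially weighted average (EWA) forecaster. Given a prior $\pi$, a rate $\lambda>0$ and $m$ fresh random examples $z_1,\dots,z_m$, let
\begin{equation*}
\pi_t(\mathrm dh)\propto\exp\Big(-\lambda\sum_{i<t}\ell(h,z_i)\Big)\pi(\mathrm dh),\qquad
\EWA(\pi,\lambda,m)\defeq\frac1m\sum_{t=1}^m\pi_t .
\end{equation*}
Put $\ell_\lambda(\mu,z)\defeq-\lambda^{-1}\ln\int e^{-\lambda\ell(h,z)}\mu(\mathrm dh)$. The following is the usual progressive mixture bound \citep{catoni2004}.

\begin{lemma}\label{lem:ewa}
Let $\ell$ be bounded, let $\mu=\EWA(\pi,\lambda,m)$, and let $z$ be an independent random example. Then
\begin{equation*}
\bbE\,\ell_\lambda(\mu,z)\le R_A(\eta)+\frac{\KL(A(\eta)\|\pi)}{\lambda m}.
\end{equation*}
\end{lemma}
\begin{proof}
The sum $\sum_t\ell_\lambda(\pi_t,z_t)$ telescopes to $-\lambda^{-1}\ln\int\exp(-\lambda\sum_t\ell(h,z_t))\pi(\mathrm dh)$. By the Gibbs variational principle this is at most $\bbE_{h\sim A(\eta)}\sum_t\ell(h,z_t)+\KL(A(\eta)\|\pi)/\lambda$. Take expectations, and use that $\pi_t$ is independent of $z_t$ and that $\ell_\lambda(\cdot,z)$ is convex.
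\end{proof}

By lemma~\ref{lem:kl} a better estimate gives a better prior, and by lemma~\ref{lem:ewa} a better prior gives a better estimate. Algorithm~\ref{alg:replay} alternates these two steps. It needs a rule that assigns a target $f_h$ to each hypothesis $h$.

\begin{algorithm}[h]
\caption{\label{alg:replay}Passive simulation (Input: active learner $A$, loss $\ell$, rule $h\mapsto f_h$, parameters $J,\lambda_0,m_0,\lambda_1,m_1$)}
\begin{algorithmic}
\STATE 1. Set $f_0\equiv1/2$.
\FOR{$j=0,\dots,J-1$}
\STATE 2. Using fresh random examples, compute $\mu_j=\EWA(A(f_j),\lambda_0,m_0)$.
\STATE 3. Set $f_{j+1}=\int f_h\,\mu_j(\mathrm dh)$.
\ENDFOR
\STATE 4. Using fresh random examples, return $\mu=\EWA(A(f_J),\lambda_1,m_1)$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:zeroone}
Let $\ell$ be the 0-1 loss and let $A$ be any active learner with budget $B$. Let $\kappa\ge1$, $\alpha\in(0,1]$ and $\beta\in(0,1/e]$. There is a passive learner $P$ that uses at most $21\kappa B\alpha^{-2}\ln(1/\beta)$ examples and satisfies, for every target $\eta$,
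\begin{equation*}
R_P(\eta)\le(1+\alpha)R_A(\eta)+\frac{\alpha}{\kappa}\big(\tau_\kappa(\eta)+\beta\big).
\end{equation*}
\end{thm}
\begin{proof}
Let $\Lambda=\ln(1/\beta)\geq1$. Run algorithm~\ref{alg:replay} with $f_h(y|x)=\beta^{\ell(h,(x,y))}/(1+\beta)$ and
\begin{equation*}
J=\lceil\log_2(1/\beta)\rceil,\quad\lambda_0=\Lambda,\quad m_0=\lceil2\kappa B\rceil,\quad\lambda_1=\alpha/2,\quad m_1=\lceil12\kappa B\Lambda/\alpha^2\rceil,
\end{equation*}
and return a classifier drawn from $\mu$. Since $J\le2.45\Lambda$ and $m_0\le3\kappa B$, the number of examples is as claimed.

Fix $\eta$, and write $R=R_A(\eta)$, $\tau=\tau_\kappa(\eta)$ and $K_j=\bbE\KL(A(\eta)\|A(f_j))$. By construction
\begin{equation*}
-\ln f_{j+1}(y|x)=\Lambda\,\ell_\Lambda(\mu_j,(x,y))+\ln(1+\beta).
\end{equation*}
Divergence is at most cross entropy. Hence $\kl(\eta(x),f_{j+1}(x))\le\Lambda g(x)+\beta$, where $g(x)=\bbE_{y|x}\,\ell_\Lambda(\mu_j,(x,y))\in[0,1]$. Apply lemma~\ref{lem:kl} conditionally on $\mu_j$, and then lemma~\ref{lem:ewa} conditionally on $f_j$. We get
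\begin{equation*}
K_{j+1}\le\kappa B\Lambda\Big(R+\frac{K_j}{\Lambda m_0}\Big)+B\Lambda\tau+B\beta
\le\frac{K_j}2+B\Lambda(\kappa R+\tau)+B\beta .
\end{equation*}
Since $K_0\le B$, it follows that $K_J\le2B\Lambda(\kappa R+\tau)+3B\beta$.

If a classifier drawn from $\mu$ errs on $z$ with probability $p$, then
\begin{equation*}
\ell_\lambda(\mu,z)=-\lambda^{-1}\ln\big(1-(1-e^{-\lambda})p\big)\ge \frac{p}{1+\lambda}.
\end{equation*}
So lemma~\ref{lem:ewa}, applied to step 4, gives
\begin{equation*}
R_P(\eta)\le\Big(1+\frac\alpha2\Big)\Big(R+\frac{\alpha K_J}{6\kappa B\Lambda}\Big)
\le\Big(1+\frac\alpha2\Big)R+\frac\alpha2\Big(R+\frac\tau\kappa\Big)+\frac{3\alpha\beta}{4\kappa}.\qedhere
\end{equation*}
\end{proof}

Theorem~\ref{thm:zeroone} makes no assumption on $A$ or on $\eta$. Suppose that $A$ has error at most $\eps\le1/e$ and bias at most $\kappa$ on some family of targets. Taking $\beta=\min\{\kappa\eps,1/e\}$ gives passive error at most $(1+2\alpha)\eps$ on that family. In particular, if passive learning needs $m^*$ labels to reach error $3\eps$, then
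\begin{equation}\label{eq:law}
\frac{m^*}{B}\le21\,\kappa\ln(1/\eps).
\end{equation}
By proposition~\ref{prop:weights}, an unbiased importance weighted learner with $m^*/B>21\kappa\ln(1/\eps)$ must sometimes use a weight below $1/(\kappa B)$, however it couples its queries. The linear dependence on $\kappa$ in \eqref{eq:law} is already attained by thresholds. Binary search on a pool of $n$ points has bias at most $n/B$ and error $O(1/n)$, and passive learning needs order $n$ labels for that error.

\subsection{The case of squared loss}
For the squared loss the same algorithm preserves the distance to the regression function $u=2\eta-1$. For real valued $h$ let $\cE_\eta(h)\defeq L_\eta(h)-L_\eta(u)=\bbE_\cD(h-u)^2$, and let $\cE_A(\eta)\defeq\bbE\,\cE_\eta(h_A)$. When $u$ is linear this is the excess risk studied by \citet{ganti2011}.

\begin{thm}\label{thm:square}
Let $A,\kappa,\alpha,\beta$ be as in theorem~\ref{thm:zeroone}, with $A$ real valued, and let $c\in(0,1/2]$. There is a passive learner $P$ that uses at most $21(\kappa B/c)(\ln(1/\beta)+1/\alpha)$ examples and satisfies, for every $\eta:\cX\to[c,1-c]$,
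\begin{equation*}
\cE_P(\eta)\le(1+\alpha)\cE_A(\eta)+\frac{\alpha}{\kappa}\big(\tau_\kappa(\eta)+\beta\big).
\end{equation*}
\end{thm}
\begin{proof}
Clip the outputs of $A$ to $[-1+2c,1-2c]$, which does not increase $\cE_A(\eta)$. Run algorithm~\ref{alg:replay} with $f_h=(1+h)/2$, the same $J$ as before, $\lambda_0=\lambda_1=1/8$, $m_0=\lceil8\kappa B/c\rceil$ and $m_1=\lceil16\kappa B/(c\alpha)\rceil$. Return the mean of $\mu$. Define $K_j$ and $\tau$ as before, and let $\bar h_j$ be the mean of $\mu_j$.

By F4 and lemma~\ref{lem:ewa}, $\bbE\,\cE_\eta(\bar h_j)\le\cE_A(\eta)+8K_j/m_0$. By F1, $\kl(\eta(x),f_{j+1}(x))\le(u(x)-\bar h_j(x))^2/(2c)$. This divergence is also at most $\ln(1/c)\le1/c$. So lemma~\ref{lem:kl} gives
\begin{equation*}
K_{j+1}\le\frac{K_j}{2}+\frac{\kappa B\,\cE_A(\eta)}{2c}+\frac{B\tau}{c},
\qquad\text{and hence}\qquad
K_J\le B\beta+\frac{\kappa B\,\cE_A(\eta)+2B\tau}{c}.
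\end{equation*}
Substituting this into $\cE_P(\eta)\le\cE_A(\eta)+8K_J/m_1$ proves the claim.
\end{proof}

\section{Bounding the excess risk}\label{sec:excess}
Does the same limit hold in agnostic learning? There the goal is to come within $\eps$ of the best hypothesis in a space $\cH$, whose own risk may be a constant. Theorem~\ref{thm:zeroone} would require $\alpha\approx\eps$ and lose a factor $\eps^{-2}$, and we shall see that for general families of targets this loss is real. We now show that it disappears when the family is convex.

\subsection{Main result}
\begin{thm}\label{thm:main}
Suppose assumptions A0--A3 below hold. For every integer $r\ge1$ and every $s\ge2$ there is a passive learner $P$ with outputs in $\cH$ that uses $r\lceil s\kappa B\rceil$ examples and satisfies, for every $\eta\in\cU$,
\begin{equation*}
R_P(\eta)\le(1+\alpha)^r\big(L^*(\eta)+r\eps\big)+\sqrt{\frac1{\kappa s^r}+\frac{\tau\ln(15/\tau)}{\kappa s}} .
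\end{equation*}
\end{thm}
The main case is $\alpha=\tau=0$, where $A$ has excess risk at most $\eps$ and bias at most $\kappa$. For $0<\eps\le1/2$, taking $s=2$ and $r=\lceil2\log_2(1/\eps)\rceil$ gives
\begin{equation*}
\text{excess risk } O(\eps\log(1/\eps))\quad\text{from}\quad O(\kappa B\log(1/\eps))\ \text{random examples.}
\end{equation*}
At the other end, for any fixed $\delta>0$, a constant $r$ gives excess risk $O(\eps)$ from $O(\kappa B\eps^{-\delta})$ examples.

The theorem also covers learners that oversample heavily, provided the oversampled places do not depend on the target. Suppose $q_\eta\le\kappa Q$ on $\cU$ for one fixed distribution $Q$. Apply the theorem with marginal $\cD'=(\cD+Q)/2$, bias $2\kappa$, and loss $\ell\cdot\cD(x)/(2\cD'(x))$, whose risk is $L_\eta/2$. It follows that i.i.d.\ sampling from $\cD'$ matches the learner in the same sense.

\subsection{Assumptions, and Notation.}
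\begin{enumerate}
\item[\textbf{A0}] (Bounded loss) $\cH$ is any set, and $\ell(h,z)\in[0,1]$ for all $h\in\cH$ and all $z$.
\item[\textbf{A1}] (Convexity) The family of targets $\cU\subseteq[0,1]^{\cX}$ is convex.
\item[\textbf{A2}] (Proper learner) $A$ has budget $B$ and outputs in $\cH$. There are $\alpha,\eps\ge0$ such that $R_A(\eta)\le(1+\alpha)L^*(\eta)+\eps$ for all $\eta\in\cU$.
\item[\textbf{A3}] (Sampling bias) There are $\kappa\ge1$ and $\tau\in[0,1/2]$ such that $\tau_\kappa(\eta)\le\tau$ for all $\eta\in\cU$.
\end{enumerate}
A1 holds in the usual agnostic model, where $\cU=[0,1]^\cX$. It also holds when the regression function is required to be linear, monotone, or in a ball of some smoothness norm. The properness in A2 is no restriction when $\cH$ contains all predictors. Section~\ref{sec:sharp} shows that neither convexity nor properness can be dropped.

\medskip\noindent\textbf{Notation.}
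\begin{enumerate}
\item $L^*(\eta)\defeq\inf_{h\in\cH}L_\eta(h)$, $m_0\defeq\lceil s\kappa B\rceil$, and $\psi\defeq\tau\ln(15/\tau)$, with $\psi=0$ when $\tau=0$.
\item $H(\cdot|\cdot)$ and $I(\cdot\,;\cdot|\cdot)$ denote conditional entropy and mutual information, in nats.
\end{enumerate}

\subsection{Overview of the proof}
Algorithm~\ref{alg:replay} works by learning to predict the labels, which is impossible under agnostic noise. We shall predict only the part of $\eta$ that is correlated with a good hypothesis.
\begin{enumerate}
\item Lemma~\ref{lem:minimax} lets us draw $\eta$ from a prior. We then build random hypotheses $h_1,\dots,h_r$. They are devices of the analysis, and may depend on $\eta$. The first is the output of $A$, and carries at most $B$ bits about $\eta$.
\item Lemma~\ref{lem:pin} shows that if $h_j$ carries information $K_j$ about $\eta$, then after at most $m_0$ further examples a new example carries at most $K_j/m_0$ about $h_j$.
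\item In lemma~\ref{lem:average} we run $A$ on the conditional mean of $\eta$ given $h_j$ and the examples so far. By convexity this is a legal target, so the output $h_{j+1}$ is almost as good as $h_j$. By the bound on the bias, the whole run reveals at most $\kappa B$ times as much about $h_j$ as one new example does. Thus the information drops by a factor $s$.
\item After $r$ rounds a new example is almost independent of $h_r$, given the data. Lemma~\ref{lem:sample} shows that a draw from the posterior of $h_r$, which a passive learner can make, is then almost as good as $h_r$.
\end{enumerate}

\subsection{Full Proof}
\begin{lemma}\label{lem:minimax}
Consider passive learners with $m$ examples and outputs in a fixed finite set. Let $\cU$ be any family of targets and let $b:\cU\to\mathbb R$. Suppose that for every finitely supported prior on $\cU$ some learner satisfies $\bbE R_P(\eta)\le\bbE\,b(\eta)$. Then one learner satisfies $R_P(\eta)\le b(\eta)$ for all $\eta\in\cU$.
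\end{lemma}
\begin{proof}
The randomized learners form a finite product of simplices, and $R_P(\eta)$ is linear in $P$. By von Neumann's minimax theorem, any finitely many of the compact sets $\{P:R_P(\eta)\le b(\eta)\}$ have a common point. Hence all of them do.
\end{proof}

Until the last step of the proof, assume that $A$ has finitely many possible outputs. Draw $\eta$ from a finitely supported prior on $\cU$. Given $\eta$, let $Z,Z_1,Z_2,\dots$ be i.i.d.\ random examples. We shall choose deterministic times $0=t_0\le t_1\le\dots\le t_r$, and we write $S_j\defeq(Z_1,\dots,Z_{t_j})$. Using fresh randomness for every run of $A$, define
\begin{equation*}
h_1\sim A(\eta),\qquad \eta_j\defeq\bbE[\eta\,|\,h_j,S_j],\qquad h_{j+1}\sim A(\eta_j).
\end{equation*}
The time $t_j$ is chosen after $h_j$ has been defined. Note that $h_j$ is a function of $\eta$, $S_{j-1}$ and independent randomness. So, given $\eta$, the examples $Z$ and $(Z_t)_{t>t_{j-1}}$ are independent of $(h_j,S_{j-1})$. Let
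\begin{equation*}
K_j\defeq I(\eta;h_j\,|\,S_{j-1}),\qquad\rho_j\defeq I(h_j;Z\,|\,S_j).
\end{equation*}

\begin{lemma}\label{lem:pin}
We can choose $t_j$ with $t_{j-1}\le t_j<t_{j-1}+m_0$ so that $\rho_j\le K_j/m_0$.
\end{lemma}
\begin{proof}
By the chain rule and the conditional independence just noted,
\begin{equation*}
\sum_{t=t_{j-1}}^{t_{j-1}+m_0-1}I(h_j;Z_{t+1}\,|\,Z_1,\dots,Z_t)
=I(h_j;Z_{t_{j-1}+1},\dots,Z_{t_{j-1}+m_0}\,|\,S_{j-1})\le K_j .
\end{equation*}
Let $t_j$ index the smallest term. Replacing $Z_{t_j+1}$ by $Z$ does not change that term.
\end{proof}

\begin{lemma}\label{lem:average}
For every $j\ge1$,
\begin{align}
\bbE L_\eta(h_{j+1})&\le(1+\alpha)\,\bbE L_\eta(h_j)+\eps,\label{eq:risk}\\
K_{j+1}&\le\kappa B\rho_j+B\psi.\label{eq:info}
\end{align}
\end{lemma}
\begin{proof}
By A1, $\eta_j\in\cU$. Given $(h_j,S_j)$, the hypothesis $h_{j+1}$ is independent of $\eta$. Since $L_\eta(h)$ is affine in $\eta$, we get
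\begin{align*}
\bbE L_\eta(h_{j+1})=\bbE L_{\eta_j}(h_{j+1})&\le(1+\alpha)\,\bbE L^*(\eta_j)+\eps\\
&\le(1+\alpha)\,\bbE L_{\eta_j}(h_j)+\eps=(1+\alpha)\,\bbE L_\eta(h_j)+\eps .
\end{align*}
The first inequality is A2 at the target $\eta_j$, and the second holds because $h_j\in\cH$. This proves \eqref{eq:risk}.

Let $\bar\eta_j=\bbE[\eta|S_j]$ and write $Z=(x,y)$. The point $x$ is independent of $(\eta,h_j,S_j)$. So the probability that $y=+1$ is $\eta_j(x)$ given $(x,h_j,S_j)$, and is $\bar\eta_j(x)$ given $(x,S_j)$. Therefore
\begin{equation}\label{eq:rho}
\rho_j=\bbE\sum_x\cD(x)\kl(\eta_j(x),\bar\eta_j(x)).
\end{equation}
Let $f=(1-\tau)\bar\eta_j+\tau/2$, which is a function of $S_j$. We have $f(y|x)\ge(1-\tau)\bar\eta_j(y|x)$ and $f(y|x)\ge\tau/2$. Since $-\ln(1-\tau)\le2\tau$, it follows that
\begin{equation*}
\kl(\eta_j(x),f(x))\le g(x)+2\tau,\qquad g(x)\defeq\min\{\kl(\eta_j(x),\bar\eta_j(x)),\ \ln(2/\tau)\}.
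\end{equation*}
When $\tau=0$, $g$ is the first term of the minimum, which is finite almost surely. Now
\begin{align*}
K_{j+1}=I(\eta;h_{j+1}\,|\,S_j)&\le I(h_j;h_{j+1}\,|\,S_j)\\
&\le\bbE\KL\big(A(\eta_j)\,\|\,A(f)\big)\\
&\le B\big(\kappa\rho_j+\tau\ln(2/\tau)+2\tau\big).
\end{align*}
The first line is data processing for the chain $\eta\to h_j\to h_{j+1}$ given $S_j$. The second is F2. The third follows from lemma~\ref{lem:kl}, assumption A3 at the target $\eta_j$, and \eqref{eq:rho}. Since $2e^2<15$, this proves \eqref{eq:info}.
\end{proof}

\begin{lemma}\label{lem:sample}
Let $h'$ be drawn with fresh randomness from the conditional law of $h_r$ given $S_r$. Then $\bbE L_\eta(h')\le\bbE L_\eta(h_r)+\sqrt{\rho_r/2}$.
\end{lemma}
\begin{proof}
We have $\bbE L_\eta(h')=\bbE\,\ell(h',Z)$ and $\bbE L_\eta(h_r)=\bbE\,\ell(h_r,Z)$. Given $S_r$, the law of $(h',Z)$ is the product of the two marginals of $(h_r,Z)$. The expected divergence of the joint law from this product is $\rho_r$. The claim follows from A0, F3 and Jensen's inequality.
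\end{proof}

\begin{proof}[\textbf{Proof of theorem~\ref{thm:main}}]
By F2 and lemma~\ref{lem:kl}, $K_1\le B\ln2$. Lemma~\ref{lem:pin} and \eqref{eq:info} then give $\rho_1\le\ln2/(\kappa s)$ and $\rho_{j+1}\le\rho_j/s+\psi/(\kappa s)$. Since $s\ge2$,
\begin{equation*}
\rho_r\le\frac{\ln2}{\kappa s^r}+\frac{2\psi}{\kappa s}.
\end{equation*}
By A2 and \eqref{eq:risk}, $\bbE L_\eta(h_r)\le(1+\alpha)^r(\bbE L^*(\eta)+r\eps)$. A passive learner that knows the prior can produce $h'$ from $t_r\le rm_0$ examples. So lemmas~\ref{lem:sample} and~\ref{lem:minimax} give a single passive learner with
\begin{equation}\label{eq:final}
R_P(\eta)\le(1+\alpha)^r(L^*(\eta)+r\eps)+\sqrt{\frac{\ln2}{2\kappa s^r}+\frac{\psi}{\kappa s}}\qquad\text{for all }\eta\in\cU.
\end{equation}

It remains to allow infinitely many outputs. The loss vectors $\ell(h,\cdot)$ lie in $[0,1]^{2|\cX|}$. So for any $\delta>0$ we can round the output of $A$ to a finite subset of $\cH$ while changing every loss by at most $\delta$. The rounded learner satisfies A2 with $\eps+\delta$ and the same $L^*$. Since $(\ln2)/2<1$, for small enough $\delta$ the bound \eqref{eq:final} for the rounded learner implies the theorem.
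\end{proof}

\section{Related Work}
Importance weights have been used to correct sampling bias by \citet{beygelzimer2009} for streams, by \citet{ganti2011} for pools, and by \citet{farquhar2021} for pools sampled without replacement. These works remove the effect of the bias on the risk estimate. We bound from below how much bias there has to be. \citet{hanneke2015} determine minimax label complexities with no constraint on the bias, and \citet{hanneke2012} gives reductions in the direction opposite to ours, from passive to active learners. \citet{sharma2026} and \citet{wang2026} compare pools with membership queries, and \citet{lange2025} study the limits of membership queries in testable learning.

The closest general result is a counting argument. A learner with $B$ queries has at most $2^B$ outputs for each seed, and random examples can select among them \citep{benedek1991,kulkarni1993,hopkins2022}. This costs $O(B/\eps)$ examples in the realizable case and $O(B/\eps^2)$ in the agnostic case. It corresponds to $J=0$ in algorithm~\ref{alg:replay} and to $r=1$ in theorem~\ref{thm:main}. If every query has bounded density \emph{conditionally on the past}, the learner can be simulated by the coupling of \citet{haghtalab2021}, but this is a much stronger assumption than ours. The identity behind \eqref{eq:chain} is standard in lower bounds for AL \citep{raginsky2011}. In realizable or well specified problems, it can be combined with local entropy bounds \citep{yang1999,bshouty2009} to compare worst case rates up to logarithms. That approach concerns the minimax rate of a given class. Theorem~\ref{thm:zeroone} holds target by target, and theorem~\ref{thm:main} needs no metric structure.

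A bound on the marginal query probabilities is called revealment in the analysis of Boolean functions \citep{schramm2010}. In property testing, \citet{goldreich2016} simulate testers with marginally uniform queries by random samples, and \citet{dallagnol2021} treat adaptive local algorithms. Their sample sizes grow polynomially with the domain. Theorem~\ref{thm:exact} below is an adaptive relative of the matroid sampling theorem of \citet{karger1998} and of the correlation gap for submodular functions \citep{agrawal2010}.

Several of our tools are borrowed. Lemma~\ref{lem:pin} is the pinning argument of \citet{montanari2008}, and lemma~\ref{lem:sample} is the full information bound of \citet{russo2016}. \citet{russo2022} proposed learning a slightly suboptimal action that carries less information. Minimax duality and conditioning on the optimal action are used by \citet{bubeck2015} and \citet{lattimore2019}. The paired queries in section~\ref{sec:sharp} follow \citet{goldreich1989}. To our knowledge, the new step is to feed the active learner a target built from its own output, so that bounded bias becomes a contraction that can be iterated.

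\section{Sharpness results}\label{sec:sharp}
All results in this section use the 0-1 loss, and the lower bounds allow the passive learner to return any classifier. The active learners that we construct query points of $\cX$ directly. They can be run on any pool that contains $B$ copies of each point, as a large i.i.d.\ pool does with probability close to one.

\subsection{Exact learners}
\citet{ganti2011} point out that the number of distinct points seen when sampling with replacement is a balls-and-bins quantity. Avoiding repeats is one way to save labels without bias. For exact learners, no other method gives a better exponent.

\begin{thm}\label{thm:exact}
Let $M=\kappa B$ be an integer and let $m\ge M$. If $A$ has zero error and bias at most $\kappa$ on $\cU\subseteq\{0,1\}^\cX$, then some passive learner with $m$ examples has error at most $e^{1-m/M}/(2\kappa)$ on $\cU$. Conversely, for some such $\cD$, $\cU$ and $A$, every passive learner with $m$ examples has worst case error at least $(1-1/M)^m/(2\kappa)$.
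\end{thm}
\begin{proof}
Fix a prior on $\cU$. Let $F_t=H(\eta|Z_1,\dots,Z_t)$ and $\bar\eta_t=\bbE[\eta|Z_1,\dots,Z_t]$. As the labels are deterministic,
\begin{equation*}
d_t\defeq F_t-F_{t+1}=H(y_{t+1}|x_{t+1},Z_1,\dots,Z_t)=\bbE\sum_x\cD(x)\kl(\eta(x),\bar\eta_t(x)).
\end{equation*}
The sequence $d_t$ is nonincreasing, because conditioning reduces entropy. The output of an independent run of $A$ on $\eta$ determines $\eta$. So F2 and lemma~\ref{lem:kl} give $F_0\le B\ln2$ and
\begin{equation*}
F_t=I(\eta;h_A|Z_1,\dots,Z_t)\le\bbE\KL(A(\eta)\|A(\bar\eta_t))\le Md_t .
\end{equation*}
Thus $F_{t+1}\le(1-1/M)F_t$, and
\begin{equation*}
Md_m\le\sum_{t=m-M}^{m-1}d_t\le F_{m-M}\le B\,e^{1-m/M}\ln2 .
\end{equation*}
By F1, predicting the more probable label has Bayes error at most $d_m/(2\ln2)$. Lemma~\ref{lem:minimax} gives the first claim.

For the converse, take $B$ points of mass $1/M$ with arbitrary labels, and put any remaining mass on a point with a known label. The learner that queries each of the $B$ points is exact and has bias $\kappa$. Under uniformly random labels, a passive learner errs with probability $1/2$ on every point that it has not seen.
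\end{proof}

\subsection{Learners with a given error}
Our other two constructions hide information where correlated queries can read it and random examples cannot. Both use the following calculation.

\begin{lemma}\label{lem:mask}
Let $W_1,\dots,W_K$ be i.i.d.\ with law $\mu$. Replace one of them, chosen uniformly, by an independent draw from $\mu'\ll\mu$. This changes the joint law by at most $\frac12\sqrt{\chi^2(\mu'\|\mu)/K}$ in total variation.
\end{lemma}
\begin{proof}
The likelihood ratio is $K^{-1}\sum_k\frac{\mathrm d\mu'}{\mathrm d\mu}(W_k)$. It has mean $1$ and variance $\chi^2(\mu'\|\mu)/K$. Apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{thm}\label{thm:lowerone}
Let $\kappa\ge1$, $0<\kappa\eps\le1/6$ and $0<\alpha\le1/12$. For infinitely many $B$ there are $\cD$, a finite family $\cU$, and a learner with budget $B$, bias at most $\kappa$ and error $\eps$ on $\cU$, such that the following holds. Every passive learner with $m\le10^{-4}\kappa B\alpha^{-2}\ln\frac1{\kappa\eps}$ examples has error at least $(1+\alpha)\eps$ on some target in $\cU$.
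\end{thm}
\begin{proof}
Let $N=2^b$ be the least power of two that is at least $1/(\kappa\eps)$. Let $B=4Nn$ for a positive integer $n$, and let $d=nb$. Then $d\ge\frac18B\kappa\eps\ln\frac1{\kappa\eps}$. Put $\gamma=3\alpha\le1/4$ and $\eps_1=1/(2\kappa N)\in(\eps/4,\eps/2]$. Define $\nu$ by $\eps_1+\nu(1/2-\gamma)=\eps$, so that $\eps<\nu<3\eps$.

Targets are indexed by $\theta=(v,k)\in\Theta=\{-1,+1\}^d\times[K]$, where $K$ will be large. The domain has three parts, and $\cD$ is uniform on each.
\begin{itemize}
\item $\cX_1=\bbZ_N^\Theta$ has mass $1/(2\kappa)$. The label of $x$ is $+1$ exactly when $x_\theta=0$.
\item $\cX_2=[d]$ has mass $\nu$, and $\eta(i)=1/2+\gamma v_i$.
\item One further point has the remaining mass and label $-1$.
\end{itemize}

\emph{The active learner.} Split $v$ into $n$ blocks of $b$ bits. For a given block, define $w\in\bbZ_N^\Theta$ by letting $w_{(v',k')}$ be that block of $v'$, read as an element of $\bbZ_N$. Draw $x$ uniformly from $\cX_1$, and query $x-c\mathbf1$ and $x+w-c\mathbf1$ for all $c\in\bbZ_N$. The two positive answers reveal $x_\theta$ and $x_\theta+w_\theta$, and hence the block. In total, $B/2$ queries that are each uniform on $\cX_1$ reveal $v$. Draw the other $B/2$ queries from $\cD$ conditioned on the complement of $\cX_1$. The bias is then at most $\kappa$. Predicting $v$ on $\cX_2$ and $-1$ elsewhere gives error exactly $\eps$.

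\emph{Passive learners.} Draw $\theta$ uniformly, and consider the $m$ training examples together with one test example. Condition on $v$, on the parts and labels of all examples, and on the points outside $\cX_1$. The index $k$ is still uniform. Arrange the points in $\cX_1$ as the rows of a matrix. Given $k$, its columns are independent, and all but column $(v,k)$ are uniform. Apply lemma~\ref{lem:mask} with $\chi^2\le N^{m+1}$. For $K$ large, the examples are within $\alpha\eps/2$ in total variation of a null model, in which labels on $\cX_1$ are $+1$ with probability $1/N$ independently of everything else.

In the null model $\cX_1$ contributes at least $\eps_1$ to the error of any learner. The error at $i\in\cX_2$ is $1/2-\gamma\,\bbE[v_ih(i)]$. By F1, the laws of the training sample for $v_i=+1$ and $v_i=-1$ have divergence at most $22m\nu\gamma^2/d$. By F3,
\begin{equation*}
\bbE[v_ih(i)]\le\sqrt{11m\nu\gamma^2/d}\le\sqrt{297m\eps\alpha^2/d}\le1/2 .
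\end{equation*}
So the error in the null model is at least $\eps_1+\nu(1-\gamma)/2=\eps+\nu\gamma/2\ge(1+3\alpha/2)\eps$. Subtracting $\alpha\eps/2$ completes the proof.
\end{proof}

This also shows that theorem~\ref{thm:main} fails without convexity. Let $\cH$ consist of the $2^d$ possible outputs of the learner above, which then has excess risk zero. Theorem~\ref{thm:main} with $s=2$ would give passive excess risk exponentially small in $m/(\kappa B)$. For small $\alpha$ this contradicts the lower bound $\alpha\eps$.

\subsection{Learners with a given excess risk}
Each round in the proof of theorem~\ref{thm:main} loses $\eps$. The next result shows that these losses do add up.

\begin{thm}\label{thm:lowertwo}
Let $r\ge2$ and $\sigma\ge1$ be integers, and let $\eps=\frac3{2r}(5000r^5\sigma)^{-(r-1)/2}$. For every sufficiently large multiple $B$ of $r$ there are $\cD$, $\cH$, a convex family $\cU$, and a proper learner with budget $B$ that has $q_\eta=\cD$ and excess risk at most $\eps$ on $\cU$, such that the following holds. Every passive learner with $\sigma B$ examples has excess risk at least $r\eps/4$ on some target in $\cU$.
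\end{thm}
\begin{proof}
Let $\Gamma=5000r^5\sigma$. For $j\in[r]$ put
\begin{equation*}
\gamma_j=\Gamma^{-(r-j)/2},\qquad N_j=\lceil\exp(2\sigma B\gamma_j^2)\rceil,\qquad\Theta_j=[N_1]\times\dots\times[N_j].
\end{equation*}
Regard $\Theta_j$ as level $j$ of a tree. A point of the domain is a triple $(j,x,\xi)$. Under $\cD$ the level $j$ is uniform, $x$ is uniform on $\{-1,+1\}^{\Theta_j}$, and independently of $x$ the bit $\xi$ equals $1$ with probability $\gamma_1/\gamma_j$. For a distribution $w$ on the leaves $\Theta_r$, let $w(a)$ be the mass below the node $a$, and define
\begin{equation*}
2\eta_w(j,x,\xi)-1=\gamma_j\sum_{a\in\Theta_j}w(a)x_a .
\end{equation*}
These targets form a convex family $\cU$. A hypothesis in $\cH$ chooses one node $a_j\in\Theta_j$ at each level. It predicts $x_{a_j}$ at $(j,x,1)$ and $+1$ at $(j,x,0)$. Its risk is
\begin{equation*}
\frac12-\frac{\gamma_1}{2r}\sum_{j=1}^rw(a_j)=\frac12-\frac\eps3\sum_{j=1}^rw(a_j).
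\end{equation*}
So $L^*(\eta_w)=\frac12-\frac\eps3\sum_jp_j$, where $p_j=\max_{a\in\Theta_j}w(a)$.

\emph{The active learner.} For $j<r$ the learner chooses $a_j$ using queries at level $j+1$. For $a\in\Theta_j$ let $W(a)=\sum_bw(b)^2$, where $b$ ranges over the children of $a$. In one trial the learner draws uniform signs $(g_a)_{a\in\Theta_j}$ and a point $(j+1,x,\xi)$ from $\cD$ conditioned on the level. It sets $x'_b=x_b\,g_{\mathrm{parent}(b)}$. It queries each of $(j+1,x,\xi)$ and $(j+1,x',\xi)$ exactly $\gamma_{j+1}^{-2}$ times, and obtains average labels $\bar y$ and $\bar y'$. Let $V_a=g_a\bar y\bar y'/\gamma_{j+1}^2$. Then
\begin{equation*}
\bbE V_a=\bbE\Big[g_a\sum_{b\in\Theta_{j+1}}w(b)^2g_{\mathrm{parent}(b)}\Big]=W(a).
\end{equation*}
Given $(g,x)$, the variables $\bar y/\gamma_{j+1}$ and $\bar y'/\gamma_{j+1}$ are independent and have second moments at most $2$. Hence $\bbE V_a^2\le4$.

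Run $G_j=\lceil8\ln(r|\Theta_j|)\rceil$ groups of $64r^4$ trials. By F5 and a union bound, with probability at least $1-1/r$ we estimate every $W(a)$ to within $1/(2r^2)$. Let $a_j$ maximize the estimate. On this event
\begin{equation*}
w(a_j)^2\ge W(a_j)\ge\max_aW(a)-r^{-2}\ge p_{j+1}^2-r^{-2},
\end{equation*}
so $w(a_j)\ge p_{j+1}-1/r$. Hence $\bbE\,w(a_j)\ge p_{j+1}-2/r$. Choose $a_r$ arbitrarily. The excess risk is at most
\begin{equation*}
\frac\eps3\Big(\sum_{j=1}^rp_j-\sum_{j=1}^{r-1}\Big(p_{j+1}-\frac2r\Big)\Big)\le\frac\eps3(p_1+2)\le\eps .
\end{equation*}

We have $\ln|\Theta_j|\le4\sigma B\gamma_j^2+r$, so $G_j\le33\sigma B\gamma_j^2$ for large $B$. The number of queries at level $j+1$ is therefore
\begin{equation*}
128r^4G_j\gamma_{j+1}^{-2}\le4224r^4\sigma B/\Gamma\le B/r .
\end{equation*}
Each query is distributed as $\cD$ conditioned on its level. Add further draws of this kind until every level has exactly $B/r$ queries. Then $q_\eta=\cD$.

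\emph{Passive learners.} Let $w$ be the point mass at a uniformly random leaf $(k_1,\dots,k_r)$, so that $L^*=\frac12-\frac{r\eps}3$. Consider the $\sigma B$ training examples and one test example. For $j=r,r-1,\dots,1$ in turn, replace the labels at level $j$ by independent fair signs.

When we reach level $j$, the index $k_j$ affects no other level. Condition on $k_1,\dots,k_{j-1}$, on the levels, bits $\xi$ and labels of all examples, and on the points at the other levels. Then $k_j$ is still uniform. Given $k_j$, the matrix of points at level $j$ has independent columns, all uniform except column $(k_1,\dots,k_j)$. The entries of that column agree with the labels independently with probability $(1+\gamma_j)/2$. So lemma~\ref{lem:mask} applies with $K=N_j$ and $\chi^2\le(1+\gamma_j^2)^{\sigma B+1}\le\exp(1+\sigma B\gamma_j^2)$. The replacement therefore changes the law by at most $\exp(-\sigma B\gamma_j^2/2)$ in total variation.

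After all $r$ replacements every learner has error exactly $1/2$. Hence its average excess risk in the original model is at least $r\eps/3-r\exp(-\sigma B\gamma_1^2/2)$. This exceeds $r\eps/4$ for large $B$.
\end{proof}

To compare this with theorem~\ref{thm:main}, let $\sigma\ge Cr^2$ for a large absolute constant $C$. Then $r=\Theta(\log(1/\eps)/\log\sigma)$. Theorem~\ref{thm:main} with $\kappa=1$, $s=\sqrt\sigma$ and $\lceil4\ln(1/\eps)/\ln\sigma\rceil$ rounds uses at most $\sigma B$ examples and gives excess risk $O(r\eps)$. So in this range, the best general guarantee for a passive learner with $\sigma$ times the labels of an unbiased active learner is
\begin{equation*}
\Theta\Big(\eps\,\frac{\log(1/\eps)}{\log\sigma}\Big).
\end{equation*}

The same example shows that properness is needed. Take $r=10$, scale $\cD$ by $1-\eps$, and add a point of mass $\eps$ that is always labeled $+1$ and on which all of $\cH$ predicts $-1$. The improper learner that corrects this prediction has bias at most $2$ and excess risk at most $0$. Every passive learner with $\sigma B$ examples still has worst case excess risk at least $\eps$, which is only polynomially small in $\sigma$. The conclusion of theorem~\ref{thm:main} would make it exponentially small.

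\section{Conclusions and Discussion}
We showed that the factor an active learner saves in labels is at most its sampling bias times a logarithm, and we determined the corresponding trade-offs for the error and for the agnostic excess risk. Dependence between queries and adaptivity have limited statistical value unless they change how often each point is queried. Thus an algorithm that wants both large savings and an unbiased risk estimate has to distort the sample and then correct for it, as UPAL does.

Our results concern expected risk, assume that $\cD$ is known, and do not control running time. The passive learner of theorem~\ref{thm:main} is obtained by duality and is not explicit. An efficient reduction is unlikely in general, since the algorithm of \citet{goldreich1989} learns noisy parities from marginally uniform queries, and this is believed to be hard with random examples. It would be interesting to know which natural non-convex families, such as those defined by Tsybakov's noise condition, admit an analogue of theorem~\ref{thm:main}. We also do not know whether the factor $r$ is needed when $\cU$ contains all targets.

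\begin{thebibliography}{99}
\bibitem[Agrawal et~al.(2010)]{agrawal2010} S.~Agrawal, Y.~Ding, A.~Saberi, and Y.~Ye. Correlation robust stochastic optimization. In \emph{SODA}, 2010.
\bibitem[Benedek and Itai(1991)]{benedek1991} G.~Benedek and A.~Itai. Learnability with respect to fixed distributions. \emph{Theoretical Computer Science}, 86, 1991.
\bibitem[Beygelzimer et~al.(2009)]{beygelzimer2009} A.~Beygelzimer, S.~Dasgupta, and J.~Langford. Importance weighted active learning. In \emph{ICML}, 2009.
\bibitem[Bshouty et~al.(2009)]{bshouty2009} N.~Bshouty, Y.~Li, and P.~Long. Using the doubling dimension to analyze the generalization of learning algorithms. \emph{Journal of Computer and System Sciences}, 75, 2009.
\bibitem[Bubeck et~al.(2015)]{bubeck2015} S.~Bubeck, O.~Dekel, T.~Koren, and Y.~Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. In \emph{COLT}, 2015.
\bibitem[Catoni(2004)]{catoni2004} O.~Catoni. \emph{Statistical Learning Theory and Stochastic Optimization}. Springer, 2004.
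\bibitem[Cover and Thomas(2006)]{cover2006} T.~Cover and J.~Thomas. \emph{Elements of Information Theory}. Wiley, 2nd edition, 2006.
\bibitem[Dall'Agnol et~al.(2021)]{dallagnol2021} M.~Dall'Agnol, T.~Gur, and O.~Lachish. A structural theorem for local algorithms with applications to coding, testing, and privacy. In \emph{SODA}, 2021.
\bibitem[Dasgupta and Hsu(2008)]{dasgupta2008} S.~Dasgupta and D.~Hsu. Hierarchical sampling for active learning. In \emph{ICML}, 2008.
\bibitem[Farquhar et~al.(2021)]{farquhar2021} S.~Farquhar, Y.~Gal, and T.~Rainforth. On statistical bias in active learning: How and when to fix it. In \emph{ICLR}, 2021.
\bibitem[Ganti and Gray(2011)]{ganti2011} R.~Ganti and A.~Gray. UPAL: Unbiased pool based active learning. arXiv:1111.1784, 2011.
\bibitem[Goldreich and Levin(1989)]{goldreich1989} O.~Goldreich and L.~Levin. A hard-core predicate for all one-way functions. In \emph{STOC}, 1989.
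\bibitem[Goldreich and Ron(2016)]{goldreich2016} O.~Goldreich and D.~Ron. On sample-based testers. \emph{ACM Transactions on Computation Theory}, 8, 2016.
\bibitem[Haghtalab et~al.(2021)]{haghtalab2021} N.~Haghtalab, T.~Roughgarden, and A.~Shetty. Smoothed analysis with adaptive adversaries. In \emph{FOCS}, 2021.
\bibitem[Hanneke(2012)]{hanneke2012} S.~Hanneke. Activized learning: Transforming passive to active with improved label complexity. \emph{JMLR}, 13, 2012.
\bibitem[Hanneke and Yang(2015)]{hanneke2015} S.~Hanneke and L.~Yang. Minimax analysis of active learning. \emph{JMLR}, 16, 2015.
\bibitem[Hopkins et~al.(2022)]{hopkins2022} M.~Hopkins, D.~Kane, S.~Lovett, and G.~Mahajan. Realizable learning is all you need. In \emph{COLT}, 2022.
\bibitem[Karger(1998)]{karger1998} D.~Karger. Random sampling and greedy sparsification for matroid optimization problems. \emph{Mathematical Programming}, 82, 1998.
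\bibitem[Kulkarni et~al.(1993)]{kulkarni1993} S.~Kulkarni, S.~Mitter, and J.~Tsitsiklis. Active learning using arbitrary binary valued queries. \emph{Machine Learning}, 11, 1993.
\bibitem[Lange and Qiao(2025)]{lange2025} J.~Lange and M.~Qiao. Limitations of membership queries in testable learning. arXiv:2512.02279, 2025.
\bibitem[Lattimore and Szepesv\'ari(2019)]{lattimore2019} T.~Lattimore and C.~Szepesv\'ari. An information-theoretic approach to minimax regret in partial monitoring. In \emph{COLT}, 2019.
\bibitem[Montanari(2008)]{montanari2008} A.~Montanari. Estimating random variables from random sparse observations. \emph{European Transactions on Telecommunications}, 19, 2008.
\bibitem[Raginsky and Rakhlin(2011)]{raginsky2011} M.~Raginsky and A.~Rakhlin. Lower bounds for passive and active learning. In \emph{NIPS}, 2011.
\bibitem[Russo and Van~Roy(2016)]{russo2016} D.~Russo and B.~Van~Roy. An information-theoretic analysis of Thompson sampling. \emph{JMLR}, 17, 2016.
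\bibitem[Russo and Van~Roy(2022)]{russo2022} D.~Russo and B.~Van~Roy. Satisficing in time-sensitive bandit learning. \emph{Mathematics of Operations Research}, 47, 2022.
\bibitem[Schramm and Steif(2010)]{schramm2010} O.~Schramm and J.~Steif. Quantitative noise sensitivity and exceptional times for percolation. \emph{Annals of Mathematics}, 171, 2010.
\bibitem[Sharma(2026)]{sharma2026} D.~Sharma. When can unlabeled data pools replace membership queries? arXiv:2610.41001, 2026.
\bibitem[Wang and Dughmi(2026)]{wang2026} G.~Wang and S.~Dughmi. On the sample complexity of active learning with membership queries. arXiv:2609.27241, 2026.
\bibitem[Yang and Barron(1999)]{yang1999} Y.~Yang and A.~Barron. Information-theoretic determination of minimax rates of convergence. \emph{Annals of Statistics}, 27, 1999.
\end{thebibliography}

\appendix
\section{Some results from information theory and probability}
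Besides the chain rule and data processing \citep{cover2006}, we use the following standard facts.
\begin{enumerate}
\item[\textbf{F1}] For $p\in[0,1]$ and $p'\in(0,1)$, we have $\kl(p,p')\le\frac{(p-p')^2}{p'(1-p')}$ and $\kl(p,1/2)\le\ln2$. The entropy of a Bernoulli($p$) variable is at least $2\ln2\cdot\min\{p,1-p\}$.
\item[\textbf{F2}] For random variables $V,W,S$ and any distribution $Q_S$ that depends only on $S$, we have $I(V;W|S)\le\bbE\KL(P_{W|V,S}\|Q_S)$.
\item[\textbf{F3}] (Pinsker's inequality) If $g$ takes values in $[0,1]$, then $|\bbE_P\,g-\bbE_Q\,g|\le\sqrt{\KL(P\|Q)/2}$.
\item[\textbf{F4}] For $y\in\{-1,+1\}$ the function $v\mapsto\exp(-(y-v)^2/8)$ is concave on $[-1,1]$. Hence, for the squared loss, if $\mu$ is supported on $[-1,1]$-valued hypotheses and has mean $\bar h$, then $\ell(\bar h,z)\le\ell_{1/8}(\mu,z)$.
\item[\textbf{F5}] (Median of means) Let $V$ have variance at most $4$. Take $G$ independent averages, each of at least $16/\zeta^2$ independent copies of $V$. By the inequalities of Chebyshev and Hoeffding, their median is within $\zeta$ of $\bbE V$ with probability at least $1-e^{-G/8}$.
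\end{enumerate}
\end{document}
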